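# Optimal Delay of the Giant Component via Partially Observable Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Achlioptas process, a controller is offered $\ell$ random edges per round and must add one of them to a graph on $n$ vertices. How long can a giant component be avoided? For $\ell=2$, the known answers lie between $0.829n$ and $0.964n$ rounds, and the detailed theory concerns fixed rules rather than optimal play. In this paper, we treat the process as a partially observable mean field control problem. For every $\ell\ge2$, we prove that there is a sharp threshold $c^*_\ell$. Above it, every online strategy produces a giant component. Below it, all components can be kept of size $O(\log n)$ by a finite open-loop schedule of rules that see only the truncated component sizes of the offered vertices. The main step is a thinning argument, which turns any strategy that avoids a giant into one with bounded susceptibility, at an arbitrarily small loss of time. We further show that $c^*_\ell$ is computable, that $c^*_2\le0.946$, and that $1-c^*_\ell=e^{-\ell+o(\ell)}$.

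## 1 Introduction

A random graph on $n$ vertices acquires a component of linear size after about $n/2$ edges. Achlioptas asked whether this can be postponed by choosing, in each round, one of two random edges. It can, but the optimal postponement has remained poorly understood. A strategy may use the entire history, may depend arbitrarily on $n$, and may maintain components on many scales at once.

**Delaying the giant.** Bohman and Frieze [2] gave a rule that avoids the giant for $0.535n$ rounds, and Spencer and Wormald [13] reached $0.829n$. Simulations of the product rule suggest about $0.888n$ [1]. In the other direction, Bohman, Frieze and Wormald [3] showed that no online strategy succeeds beyond about $0.964n$ rounds. For the offline problem, where all offers are known in advance, Bohman and Kim [4] established a sharp threshold near $0.977n$. To our knowledge, the corresponding online questions have remained open. Is there a single critical constant? Do local rules attain it? Can components be kept sublinear for longer than they can be kept logarithmic?

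**Local rules and general strategies.** A bounded-size rule treats all components above a fixed size alike. Each such rule has a critical time, at which the susceptibility (the mean component size of a random vertex) diverges and a giant appears [13]. Riordan and Warnke [12] analyzed unbounded size rules up to the divergence of the susceptibility, and conjectured that for many rules this is also when the giant appears. For arbitrary strategies, they proved that the transition is continuous [11]. Their merging argument is one of our tools. Sharp thresholds under optimal play are known for building certain spanning structures in adaptive processes [9], but those results do not address avoiding the giant.

**Mean field control.** Our starting point is an idea of Cui, Hauck, Fabian and Koeppl [6] for decentralized, partially observable mean field control (MFC). A large population is described by its distribution, and a local decision rule becomes the action of a single controller. Since this distribution evolves deterministically, a controller that observes it can be replaced by an open-loop sequence of local rules. Moreover, a rule matters only through the measure it induces, so one can design the measure first and recover the rule afterwards. We use both observations. Limits of this kind, as in [6, 7], concern continuous objectives on compact spaces. The absence of a giant depends on the tail of an unbounded size distribution, and most of our work goes into that tail.

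**Our contribution.** We (i) prove that online avoidance of the giant has a sharp threshold for every $\ell$; (ii) show that schedules of bounded-size rules attain it with logarithmic components; (iii) characterize it by finite-dimensional control problems, from which it is computable; and (iv) determine its exponential order in $\ell$ and lower the upper bound for $\ell=2$ to $0.946$.

## 2 The Achlioptas Process as Partially Observable MFC

In this section, we define the finite problem, pass to its mean field limit, and compare two value functions of the limit. All proofs are in Appendices A–G.

### 2.1 The finite control problem

Fix $\ell\ge2$ and start from the empty graph on $[n]$. In each round, $\ell$ independent uniform elements of $[n]^2$ are offered. A **strategy** selects one of them as a new edge, using all offers so far and independent randomness. We write $G_i$ for the graph after $i$ rounds and $G(c)=G_{\lfloor cn\rfloor}$. An event holds with high probability (whp) if its probability tends to one as $n\to\infty$.

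Let $s_G(v)$ be the size of the component of $v$, and let $L(G)=\max_v s_G(v)$. Define
$$
\tau_k(G)=\frac1n\bigl|\{v:s_G(v)\ge k\}\bigr|,\qquad
\chi_K(G)=\frac1n\sum_v\bigl(s_G(v)\wedge K\bigr)=\sum_{k\le K}\tau_k(G).
$$
These quantities are nondecreasing under the addition of edges, and $L(G)\le K+n\tau_K(G)$.

The **observation** at level $K$ is the list $y\in\mathcal Y=([K]^2)^\ell$ of the truncated sizes $s_G(v)\wedge K$ of the offered endpoints. A **$K$-rule** is a map $\mathcal Y\to[\ell]$. A **schedule** partitions $[0,c]$ into finitely many intervals and assigns a $K$-rule to each. Round $i+1$ uses the rule assigned to time $i/n$. Neither $K$, the intervals nor the rules depend on $n$.

**Theorem 1.** *For every $\ell\ge2$ there is a constant $c^*=c^*_\ell\in[1/2,1)$ with the following properties.*

1. *For every $c<c^*$, there are a schedule and a constant $C$ such that $L(G(c))\le C\log n$ whp.*
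2. *For every $c>c^*$, there is $\delta>0$ such that, for all large $n$ and every strategy, $L(G(c))\ge\delta n$ with probability at least $1-e^{-\delta n}$.*

Loops and repeated edges are allowed for convenience. With probability bounded away from zero, none is offered in $O(n)$ rounds. Theorem 1 therefore also holds when all offers are distinct edges.

### 2.2 Limiting MFC system

We regard vertices as agents with states $s_G(v)\wedge K$. The **mean field** $\mu^n_i\in\mathcal P([K])$ is their empirical distribution in $G_i$. Joining two different components with states $a,b$ changes $n\mu_i^n$ by
$$
\Delta(a,b)=(a+b)\,\mathbf e_{(a+b)\wedge K}-a\,\mathbf e_a-b\,\mathbf e_b ,
$$
where $\mathbf e_a$ is a unit vector. For randomized rules $\pi_t(j\mid y)$, the limiting system is
$$
\dot\mu_t=f(\mu_t,\pi_t),\quad \mu_0=\mathbf e_1,\qquad
f(\mu,\pi)=\sum_{y\in\mathcal Y}\mu^{\otimes2\ell}(y)\sum_{j=1}^\ell\pi(j\mid y)\,\Delta(y_j).\tag{1}
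$$
Let $\mathcal R_K(c)$ be the closure of the set of endpoints $\mu_c$ produced by schedules of $K$-rules. At a fixed truncation level, knowledge of the whole graph gives no advantage.

**Theorem 2.** *Fix $K$, $c$ and $\varepsilon>0$.*

1. *Under a schedule of $K$-rules, $\mu^n_{\lfloor tn\rfloor}$ converges in probability to the solution of (1), uniformly in $t\le c$.*
2. *There is $\kappa>0$ such that, for all large $n$ and every strategy, $\mu^n_{\lfloor cn\rfloor}$ is within distance $\varepsilon$ of $\mathcal R_K(c)$ with probability at least $1-e^{-\kappa n}$.*

A $K$-rule is also a $K'$-rule for every $K'\ge K$. Hence, under a schedule, each $\tau_k(G(c))$ converges in probability to a constant $\tau_k$. We call these constants the **tails** of the schedule.

### 2.3 Two value functions

Define
$$
V_K(c)=\min_{\mu\in\mathcal R_K(c)}\mu(K),\qquad W_K(c)=\min_{\mu\in\mathcal R_K(c)}\sum_{a\le K}a\,\mu(a).
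$$
By Theorem 2, these are the limits of $\inf\mathbb E\,\tau_K(G(c))$ and $\inf\mathbb E\,\chi_K(G(c))$, with the infima taken over all strategies. Both are thus nondecreasing in $c$. As $K\to\infty$, we have $V_K\downarrow V$ and $W_K\uparrow W$ for some limits $V$ and $W\le\infty$.

The function $V$ governs the giant component, by the following version of the merging lemma of Riordan and Warnke [11].

**Lemma 1.** *Let $0<\delta<v$ and $h>1/(Kv^{\ell-1}\delta^\ell)$. There is $\kappa>0$ such that, for all large $n$, every $c$ and every strategy,*
$$
\mathbb P\bigl(\tau_K(G(c))\ge v,\ L(G(c+h))<(v-\delta)n\bigr)\le e^{-\kappa n}.
$$

Since $V_K\le W_K/K$, finiteness of $W(c)$ implies $V(c)=0$. The converse is the main difficulty: a strategy might gain time by tolerating a heavy-tailed size distribution without ever forming a giant. The next theorem excludes this.

**Theorem 3.** *If $V(c_0)=0$, then $W(c)<\infty$ for every $c<c_0$.*

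We may therefore define
$$
c^*=\sup\{c:V(c)=0\}=\sup\{c:W(c)<\infty\}.\tag{2}
$$

## 3 From Arbitrary Strategies to Schedules

We now describe the tools behind Theorem 3, and the passage from $W(c)<\infty$ to logarithmic components.

**Measures as actions.** The graph is affected by a decision only through the law of the selected edge. Let $\lambda$ be the uniform law on $[n]^2$. Call a law on $[n]^2$ **implementable** if it is the law of the selected offer under some randomized choice from $\ell$ independent $\lambda$-distributed offers. These laws form a convex set. Their description is known from reduced-form auctions [5].

**Lemma 2.** *A nonnegative measure $\omega$ on $[n]^2$ dominates an implementable law if and only if $\omega(S)\ge\lambda(S)^\ell$ for every $S\subseteq[n]^2$.*

Stopping a strategy after a fraction $p<1$ of its rounds leaves some slack. The next result lets us spend this slack on the most dangerous edges.

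**Proposition 1.** *Let $\nu$ be implementable, let $p\in(0,1)$, and let $g:[n]^2\to\mathbb R$. Put $r(e)=\lambda\{e':g(e')\ge g(e)\}$. There is an implementable $\nu'$ such that, for all $e$,*
$$
p\,\nu'(e)\le\nu(e),\qquad \nu'(e)\le C_p\,r(e)^{\ell-1}\lambda(e),\qquad C_p=\ell\bigl(1-p^{1/(\ell-1)}\bigr)^{1-\ell}.
$$

The first inequality lets us realize the new process as a subgraph of the old one. The second says that it avoids edges of high score $g$ as well as the greedy rule does, up to a constant factor.

**The critical exponent.** Put $\alpha=1/(2\ell-1)$. By Lemma 1, a strategy that will avoid the giant for a while longer has tails $O(k^{-\alpha})$. Deleting a small fraction of edges at random improves this to a bounded $\alpha$-th moment $A$ of the component size. We then apply Proposition 1, with the product of the two component sizes as the score. The susceptibility of the resulting process grows at rate $O(A^{2\ell-1}\chi)$. This bound is linear in $\chi$, which prevents blow-up and proves Theorem 3.

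**A finite criterion.** Theorem 2 replaces the resulting strategy by a schedule, but only at a fixed truncation level. One level is enough if its tail is sufficiently small.

**Proposition 2.** *Suppose that the tails of a schedule on $[0,c]$ satisfy, for some $K\ge2$ and some $\chi$,*
$$
\sum_{k\le K}\tau_k<\chi,\qquad K\tau_K<\exp(-2-8e\ell\chi c).\tag{3}
$$
*Then $\tau_k$ decays exponentially in $k$, and there is a constant $C$ with $L(G(c))\le C\log n$ whp. Such a schedule exists whenever $W(c)<\infty$.*

## 4 Evaluation of the Threshold

Proposition 2 certifies lower bounds on $c^*$ by a finite computation. Lemma 1 does the same for upper bounds.

**Corollary 1.** *There is an algorithm that, given $\ell$ and a rational $\varepsilon>0$, computes $c^*_\ell$ to within $\varepsilon$. Moreover,*
$$
c^*=\inf_{K\ge2,\ c>0}\Bigl\{c+\frac1{K\,V_K(c)^{2\ell-1}}\Bigr\},\tag{4}
$$
*and $\inf\mathbb E\,L(G(c))/n\to V(c)$ at every continuity point $c$ of $V$, where this infimum is over all strategies.*

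The limiting system also gives explicit estimates.

**Theorem 4.** *We have $c_2^*\le0.946$. For all $\ell\ge2$, we have $1-c^*_\ell\ge e^{-\ell-1}/\ell$, and as $\ell\to\infty$,*
$$
1-c^*_\ell=e^{-\ell+o(\ell)}.
$$

The upper bounds on $c^*_\ell$ come from isolated vertices. These stay common until about time $1/2$, and afterwards their density decays at rate at most $2\ell$. For the matching schedule, we pair components of nearly equal size, one scale after another, and absorb the leftovers whenever they are offered.

## 5 Conclusion and Discussion

Optimal online avoidance of the giant component has a single threshold. Below it, a clock and finitely many bounded-size rules keep all components logarithmic. Above it, no strategy prevents a giant.

We have not found a closed form for $c^*_2$ or improved the numerical lower bound $0.829$. Our algorithm has no useful bound on its running time. We also leave open the behavior at $c=c^*$, and whether time-independent bounded-size rules can approach $c^*$. Finally, Theorem 3 concerns optimal play. It does not settle the conjecture in [12] for individual size rules.

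## Appendix A. Mean Field Approximation

*Proof of Theorem 2.* We use the differential equation method [8] in controlled form, as in [7]. In the $\ell_1$-norm, $\|\Delta\|\le4K$. Hence $f$ is bounded by $4K$ and is $8\ell K$-Lipschitz in $\mu$, uniformly in $\pi$. Its coordinates sum to zero, and $f_a(\mu,\pi)\ge-2\ell K\mu(a)$. So (1) has a unique solution in the simplex for every piecewise constant control.

Fix a strategy, and let $\mathcal F_i$ be the history after $i$ rounds. Let $\pi^i(j\mid y)$ be the conditional probability of selecting offer $j$ in the next round, given $\mathcal F_i$ and observation $y$. The increment of $n\mu_i^n$ is given by $\Delta$ unless the selected pair lies within one component of size below $K$. That event has probability at most $\ell K/n$. Therefore
$$
\mu^n_{i+1}-\mu^n_i=\frac1nf(\mu_i^n,\pi^i)+O(n^{-2})+\xi_{i+1},
$$
where the $\xi_i$ are martingale differences of norm at most $8K/n$.

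For any $\varepsilon'>0$, the maximal Azuma inequality bounds all partial sums of the $\xi_i$ up to round $cn$ by $\varepsilon'$, except with probability $e^{-\Omega(n)}$. This is uniform over strategies. Let $\bar\mu$ solve (1) with the realized control $t\mapsto\pi^{\lfloor tn\rfloor}$. Outside the exceptional event, Grönwall's inequality gives
$$
\sup_{t\le c}\|\mu^n_{\lfloor tn\rfloor}-\bar\mu_t\|\le\bigl(\varepsilon'+O(1/n)\bigr)e^{8\ell Kc}.
$$
A schedule differs from its discretization on a set of times of measure $O(1/n)$. This proves part 1.

For part 2, it remains to show that $\bar\mu_c\in\mathcal R_K(c)$. Write the control at time $t$ as a mixture $\sum_Rw_t(R)R$ of the finitely many $K$-rules. Divide $[0,c]$ into $M$ equal intervals. On each interval $I$, use the rules in turn, giving rule $R$ the duration $\int_Iw_t(R)\,dt$. Since $f$ is affine in the rule, both controls have the same integrated drift over $I$ when $\mu$ is held fixed. The local error is thus $O(M^{-2})$, and the error at time $c$ is $O(1/M)$. Letting $M\to\infty$ proves the claim. ∎

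Rounding the durations to multiples of $c/M^2$ adds another error $O(1/M)$. All implied constants are explicit in $K,\ell,c$. For rational $c$, we can therefore compute $V_K(c)$ to any accuracy by integrating (1) for finitely many schedules.

## Appendix B. Forced Merging

*Proof of Lemma 1.* Condition on the history up to $G(c)$. Let $U$ be the union of its components of size at least $K$, and suppose that $|U|=un$ with $u\ge v$. Call a later round productive if each of its offers joins two vertices of $U$ in different current components. Such a round reduces the number of components meeting $U$, whatever the choice. So there are fewer than $un/K$ productive rounds.

While $L<(v-\delta)n$, every vertex of $U$ has at least $\delta n$ vertices of $U$ outside its component. A round is then productive with conditional probability at least $(u\delta)^\ell$. The probability in the lemma is thus at most the supremum over $u\ge v$ of
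$$
\mathbb P\bigl(\mathrm{Bin}(\lfloor hn\rfloor,(u\delta)^\ell)\le un/K\bigr).
$$
The ratio of the mean to $un/K$ is at least $hKv^{\ell-1}\delta^\ell-o(1)$, which stays above one by a fixed margin. The Chernoff bound completes the proof. ∎

## Appendix C. Implementable Laws

*Proof of Lemma 2.* If all offers lie in $S$, so does the selected one. This gives necessity.

Conversely, give each $\ell$-tuple of offers a supply equal to its probability, and give each pair $e$ the capacity $\omega(e)$. Allow a tuple to send mass to any of its entries. A family of tuples whose entries form the set $S$ has total supply at most $\lambda(S)^\ell\le\omega(S)$. By the max-flow min-cut theorem, all supply can be routed. Normalizing the flow out of each tuple gives the required randomized choice. ∎

*Proof of Proposition 1.* Put $\rho(e)=\ell\,r(e)^{\ell-1}\lambda(e)$. List any set $S$ in decreasing order of $g$. Its $j$-th element has $r\ge j/n^2$, so
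$$
\rho(S)\ge\sum_{j\le|S|}\ell\,(j/n^2)^{\ell-1}n^{-2}\ge\lambda(S)^\ell .
$$
Let $q=p^{1/(\ell-1)}$, and define
$$
\omega(e)=\min\bigl\{q^{1-\ell}\nu(e),\ (1-q)^{1-\ell}\rho(e)\bigr\}.
$$
Split $S$ into $S_1$ and $S_2$ according to which term attains the minimum. By Lemma 2 and convexity of $x\mapsto x^\ell$,
$$
\omega(S)\ge q\Bigl(\frac{\lambda(S_1)}q\Bigr)^\ell+(1-q)\Bigl(\frac{\lambda(S_2)}{1-q}\Bigr)^\ell\ge\lambda(S)^\ell .
$$
Lemma 2 now gives an implementable $\nu'\le\omega$, which satisfies both bounds. ∎

## Appendix D. Equality of the Critical Times

Call a random edge sequence $(e_i)$ **admissible** if the conditional law $\nu_i$ of $e_{i+1}$ given $e_1,\dots,e_i$ is always implementable. Every strategy produces an admissible sequence, by convexity. Conversely, a strategy can reproduce the law of any admissible sequence by implementing $\nu_i$ in round $i+1$. We extend finite sequences by always selecting the first offer.

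We will twice use the following **thinning** construction. Let $\mathcal F_i$ record the first $i$ edges and which of them were kept. Choose an $\mathcal F_i$-measurable implementable law $\nu_i'$ with $p\nu_i'\le\nu_i$. Using a fresh coin, keep $e_{i+1}$ with probability $p\nu_i'(e_{i+1})/\nu_i(e_{i+1})$. Then
$$
\mathbb P(e_{i+1}=e\text{ and is kept}\mid\mathcal F_i)=p\,\nu_i'(e).
$$
It follows that the indicators of being kept are independent Bernoulli variables with mean $p$. Given the edges kept so far, the law of the next kept edge is a mixture of laws $\nu_i'$. Hence the kept sequence is admissible.

*Proof of Theorem 3.* Choose $p<1$ and $c_1,c_2$ with $c<pc_2$, $c_2<pc_1$ and $c_1<c_0$. Put $h=c_0-c_1$, $\alpha=1/(2\ell-1)$, and
$$
A_K(G)=\frac1n\sum_v\bigl(s_G(v)\wedge K\bigr)^\alpha .
$$
Throughout, $K$ is fixed while $n\to\infty$. The constants $A$ and $B$ below do not depend on $K$.

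**(i) Polynomial tails.** Since $V(c_0)=0$ and $L\le k+n\tau_k$ for every $k$, there are strategies with $\mathbb E\,L(G(c_0))=o(n)$. Fix these strategies. For $v>(hk)^{-\alpha}$, Lemma 1 applies at level $k$ with some $\delta<v$. It shows that $\tau_k(G(c_1))<v$ whp. Thus, for each fixed $k$,
$$
\limsup_n\mathbb E\,\tau_k(G(c_1))\le(hk)^{-\alpha}.\tag{5}
$$

**(ii) A bounded moment.** Apply thinning with $\nu_i'=\nu_i$. This keeps each edge of $G=G(c_1)$ independently with probability $p$. Call the resulting graph $H$. Take a uniform vertex $v$, and write $s=s_G(v)$ and $s'=s_H(v)$.

Let $J=\lceil\log_2K\rceil$. By (5), the event $s\ge2^J$ contributes at most $h^{-\alpha}+o(1)$ to $\mathbb E(s'\wedge K)^\alpha$. The expected number of offers lying within a current component of size below $2^J$ is $O(1)$. So the probability that $s<2^J$ and the component of $v$ is not a tree is $o(1)$.

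For $0\le j<J$, let $E_j$ be the event that this component is a tree with $2^j\le s<2^{j+1}$. Let $b_d$ be the number of vertices within distance $d$ of $v$ in $G$. Counting paths in the graph of all offers gives
$$
\mathbb E\,b_d\le\sum_{i=0}^d(2\ell c_1)^i\le D^d,\qquad D=1+2\ell c_1 .
$$
On $E_j$, each vertex at distance more than $d$ remains connected to $v$ with probability at most $p^d$. Hence $\mathbb E[s'\mid G,v]\le b_d+p^d2^{j+1}$. Jensen's inequality, subadditivity of $x^\alpha$, Hölder's inequality and (5) yield
$$
\begin{aligned}
\mathbb E[(s')^\alpha;E_j]&\le D^{d\alpha}\,\mathbb P(E_j)^{1-\alpha}+p^{d\alpha}2^{(j+1)\alpha}\,\mathbb P(E_j)\\
&\le D^{d\alpha}(h2^j)^{-\alpha(1-\alpha)}+p^{d\alpha}(2/h)^\alpha+o(1).
\end{aligned}
$$
Take $d=\lfloor\beta j\rfloor$, where $\beta>0$ is defined by $D^\beta=2^{(1-\alpha)/2}$. Both terms then decay geometrically in $j$. Summing over $j$, we obtain $\limsup_n\mathbb E\,A_K(H)\le A$ for a constant $A\ge1$.

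Let $H_i$ be the graph of the first $i$ kept edges, and put $N=\lfloor c_2n\rfloor$. Since $c_2<pc_1$, we have $H_N\subseteq H$ whp. As $A_K\le K^\alpha$, it follows that
$$
\limsup_n\mathbb E\,A_K(H_N)\le A.\tag{6}
$$

**(iii) Bounded susceptibility.** Thin the admissible sequence $(H_i)$ once more, and let $G_i'\subseteq H_i$ consist of the edges kept among its first $i$ edges. In step $i+1$, write
$$
s(v)=s_{G_i'}(v)\wedge K,\qquad A_i=A_K(G_i'),\qquad \chi_i=\chi_K(G_i').
$$
Choose $\nu_i'$ by Proposition 1 with $g(u,v)=s(u)s(v)$. Markov's inequality gives
$$
r(u,v)\le A_i^2\,\bigl(s(u)s(v)\bigr)^{-\alpha}.
$$
Adding the edge $(u,v)$ increases $n\chi_K$ by at most $2s(u)s(v)$. Since $1-(\ell-1)\alpha=(1+\alpha)/2$, we obtain
$$
\begin{aligned}
\mathbb E[\chi_{i+1}-\chi_i\mid\mathcal F_i]
&\le\frac{2C_p}n\,A_i^{2\ell-2}\Bigl(\frac1n\sum_vs(v)^{(1+\alpha)/2}\Bigr)^2\\
&\le\frac{2C_p}n\,A_i^{2\ell-1}\chi_i ,
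\end{aligned}
$$
where the last step is the Cauchy–Schwarz inequality.

Let $T$ be the first $i$ with $A_i>4A$. Since $\chi_0=1$,
$$
\mathbb E\,\chi_{N\wedge T}\le B:=\exp\bigl(2C_p(4A)^{2\ell-1}c_2\bigr).
$$
By (6) and $G_i'\subseteq H_N$ for $i\le N$, we have $\mathbb P(T\le N)\le1/4+o(1)$. Hence $\chi_N\le4B$ with probability at least $1/2-o(1)$.

Since $c<pc_2$, the graph $G_N'$ has at least $cn$ edges whp. The twice-thinned sequence is admissible, so some strategy achieves $\chi_K(G(c))\le4B$ with probability at least $1/2-o(1)$. Part 2 of Theorem 2 now implies $W_K(c)\le4B$. This holds for all $K$, so $W(c)\le4B$. ∎

## Appendix E. Logarithmic Components

We track a generating function along a decreasing parameter, as is classical for coagulation equations [10].

**Lemma 3.** *Fix $K\ge2$, $\theta\in(0,1]$, $B\ge1$ and $\tau>0$, and put $\theta'=\theta e^{-8\ell Bc}$. For any strategy, write $s=s_{G(c)}$ and let $\mathcal E$ be the event that*
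$$
\tau_K(G(c))\le\tau,\qquad\frac1n\sum_v(s(v)\wedge K)\,e^{\theta(s(v)\wedge K)}\le B.\tag{7}
$$
*Then*
$$
\mathbb P\Bigl(\mathcal E\ \text{ and }\ \frac1n\sum_{v:\,s(v)\ge K}e^{\theta's(v)}>2\Bigr)\le\frac{e^{2\theta K}(\tau+2K/n)}{\theta'} .
$$

*Proof.* Call a component large if its size is at least $K$, and small otherwise. Define
$$
Z(G,\vartheta)=\frac1n\sum_{\text{large }C}|C|\bigl(e^{\vartheta|C|}-1\bigr),\qquad\theta_i=\theta e^{-8\ell Bi/n},\qquad Z_i=Z(G_i,\theta_i).
$$
Let $T$ be the first $i$ at which $Z_i>\theta_i$ or $G_i$ violates one of the bounds in (7).

For $i<T$, put $\vartheta=\theta_{i+1}$ and $Q=\partial_\vartheta Z(G_i,\vartheta)$. The function $Z(G_i,\cdot)$ is convex and vanishes at zero. Hence
$$
Z(G_i,\vartheta)\le\vartheta,\qquad Z_i-Z(G_i,\vartheta)\ge8\ell B\vartheta Q/n.\tag{8}
$$
Now add the next edge with $\vartheta$ held fixed. Each ordered pair is selected with probability at most $\ell/n^2$. There are three ways for $Z$ to increase.

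- *Two large components of sizes $a,b$ merge.* Then $nZ$ increases by $ae^{\vartheta a}(e^{\vartheta b}-1)+be^{\vartheta b}(e^{\vartheta a}-1)$. The expected contribution is at most $2\ell QZ(G_i,\vartheta)\le2\ell\vartheta Q$.
- *A large component of size $a$ absorbs a small one of size $b$.* The increase is $ae^{\vartheta a}(e^{\vartheta b}-1)+b(e^{\vartheta(a+b)}-1)$. By $e^x-1\le xe^x$ and $b\le a$, this is at most $3\vartheta ab\,e^{\vartheta(a+b)}$. The expected contribution is at most $6\ell B\vartheta Q$.
- *Two small components form a large one.* The increase is at most $e^{2\theta K}$ per vertex involved. At most $\tau n+2K$ vertices are involved in such merges up to time $T$.

By (8), the change of parameter offsets the first two contributions. Since $Z_0=0$,
$$
\mathbb E\,Z_{T\wedge\lfloor cn\rfloor}\le e^{2\theta K}(\tau+2K/n).
$$
On $\mathcal E$, the bounds (7) hold at all earlier times. So on $\mathcal E$, the event $T\le\lfloor cn\rfloor$ forces $Z_T>\theta'$. If instead $T>\lfloor cn\rfloor$, then $Z(G(c),\theta')\le1$, and the average in the statement is at most $2$. Markov's inequality finishes the proof. ∎

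*Proof of Proposition 2.* Apply Lemma 3 with $\theta=1/K$, $B=e\chi$, and $\tau$ slightly larger than $\tau_K$. The event $\mathcal E$ holds whp. By (3), the probability bound in the lemma has a limit below one. Thus, with probability bounded away from zero, $\tau_k(G(c))\le2e^{-\theta'k}$ for all $k\ge K$. The limiting tails are deterministic, so
$$
\tau_k\le2e^{-\theta'k}\qquad(k\ge K).
$$

Apply the lemma a second time, at an arbitrary level $K_2\ge K$, with parameters
$$
\theta_2=\theta'/3,\qquad B_2=1+\sum_kke^{\theta_2k}\tau_k<\infty,\qquad\tau=3e^{-\theta'K_2}.
$$
Again $\mathcal E$ holds whp, and $\theta_2'=\theta_2e^{-8\ell B_2c}$ does not depend on $K_2$. We obtain
$$
\limsup_n\mathbb P\bigl(L(G(c))>\log(2n)/\theta_2'\bigr)\le3e^{-\theta'K_2/3}/\theta_2'.
$$
Letting $K_2\to\infty$ proves the logarithmic bound.

Finally, suppose $W(c)<\infty$ and put $\chi=W(c)+1$. For every $K_0$, some schedule has $\sum_{k\le K_0}\tau_k<\chi$. For this schedule,
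$$
\min_{2\le k\le K_0}k\tau_k\le\chi\Big/\sum_{k=2}^{K_0}\frac1k .
$$
For large $K_0$, a minimizing $k$ satisfies (3). ∎

## Appendix F. The Sharp Threshold

*Proof of Theorem 1.* Define $c^*$ by (2). Always selecting the first offer gives the Erdős–Rényi process, so $c^*\ge1/2$. Part 1 follows from Proposition 2. The bound $c^*<1$ is proved in Appendix G.

For part 2, take $c_1\in(c^*,c)$ and put $v=V(c_1)/2>0$. For each fixed $K$, Theorem 2 gives $\tau_K(G(c_1))\ge v$ except with exponentially small probability, uniformly over strategies. Apply Lemma 1 with $\delta=v/2$, $h=c-c_1$, and $K$ sufficiently large. ∎

*Proof of Corollary 1.* Suppose $h>1/(KV_K(c)^{2\ell-1})$. Choose $\delta<v<V_K(c)$ sufficiently close to $V_K(c)$. By Theorem 2 and Lemma 1, every strategy has $L(G(c+h))\ge(v-\delta)n$ whp. Thus $V(c+h)>0$, and $c^*\le c+h$. Conversely, for $c>c^*$, the second term in (4) tends to zero as $K\to\infty$. This proves (4).

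By Appendix A, formula (4) lets us enumerate rational upper bounds with infimum $c^*$. For lower bounds, enumerate rational $c$ and $\chi$, integers $K$, and schedules with rational switching times. Test (3) for each of them at increasing precision. Every success certifies $V(c)=0$, and hence $c\le c^*$. Every rational $c<c^*$ is eventually certified, because the strict inequalities (3) survive small changes of the switching times. Run both enumerations until the bounds differ by less than $\varepsilon$.

Lastly, $L\le K+n\tau_K$ gives $\limsup_n\inf\mathbb E\,L(G(c))/n\le V(c)$. For $c_1<c$ and $0<\delta<v<V(c_1)$, Theorem 2 and Lemma 1 with large $K$ show that the lower limit is at least $v-\delta$. It is therefore at least $\sup_{c_1<c}V(c_1)$, which equals $V(c)$ at a continuity point. ∎

## Appendix G. Explicit Bounds

Suppose that the tails of a schedule on $[0,c]$ tend to zero. For $t\le c$, the component size of a uniform vertex then has a limiting law $\mu_t$ on $\mathbb N$. Since $L=o(n)$ in probability, only $o(n)$ selected edges fail to merge two components. Counting components gives
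$$
\sum_{a\ge1}\frac{\mu_t(a)}a=1-t.\tag{9}
$$

*Proof of Theorem 4.* **Upper bounds on $c^*$.** Let $c<c^*$, take the schedule from Proposition 2, and put $x_t=\mu_t(1)$. By (9), $x_c\le1-c$. In particular, $c\le1$.

A selected edge has at most two isolated endpoints, and the expected number of offered isolated endpoints is $2\ell x$. Hence $\dot x\ge-2\min(1,\ell x)$. The comparison solution reaches $1/\ell$ at time $(1-1/\ell)/2$ and then decays at rate $2\ell$. Thus $1-c\ge x_c\ge e^{-\ell-1}/\ell$.

For $\ell=2$, the rate $-\dot x$ is at most the expected maximum of two independent $\mathrm{Bin}(2,x)$ variables. This expectation is
$$
2-(1-x)^4-(1-x^2)^2=4x\,d(x),\qquad d(x)=1-x+x^2-x^3/2 .
$$
Since $(1+x)d(x)=1+x^3(1-x)/2\ge1$,
$$
\frac1{x\,d(x)}=\frac1x+1-\frac{x^2(1-x)}{2d(x)}\ge\frac1x+1-\frac{x^2(1-x^2)}2 .
$$
Reaching density $x$ therefore takes time at least $\frac14\bigl(\log\frac1x+\frac{14}{15}-x\bigr)$. At $x=0.054$ this exceeds $0.949$. So $x_c\le1-c$ is impossible for $c=0.946$, and $c_2^*\le0.946$.

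**A schedule for large $\ell$.** Fix $\varepsilon\in(0,1/10)$, and let $\ell$ be large in terms of $\varepsilon$. Put $\delta=\ell^{-1/3}$ and $m_j=(1+\varepsilon)^j$. Let $J$ be minimal with $m_J\ge e^\ell$, so that $J\le2\ell/\varepsilon$. We work in (1) at any level $K\ge m_J$.

The schedule has stages $j=0,\dots,J-1$, where stage $j$ occupies $[t_j,t_{j+1}]$. During stage $j$, call sizes below $m_j$ *old* and sizes in $[m_j,m_{j+1})$ *current*. Let $z$ and $x$ be their respective masses. If an old endpoint is offered, select the first edge containing one. Otherwise, proceed in two phases.

- *Phase A* lasts until $x\le\delta$. Select the first edge with two current endpoints.
- *Phase B* then lasts for time $5\delta/m_j$. Select the edge containing the first current endpoint.

If no edge of the required kind is offered, select the first edge. The switching times are determined by the masses of sizes below $m_J$, so they do not depend on $K$.

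**(i) The old mass stays small.** Let $z_j$ be the mass of sizes below $m_j$ at time $t_j$. We show by induction that
$$
z_j\le je^{-\ell\delta/2}\le\frac{\delta}{2\ell}.\tag{10}
$$
Within a stage, both $z$ and $x+z$ are nonincreasing. Given (10), an old endpoint is offered with probability at most $\delta$.

In phase A, two current components are merged with probability at least $1-\delta-e^{-\ell\delta^2}\ge1/2$. Each such merge removes at least $2m_j$ vertices from the sizes counted by $x+z$. So phase A lasts at most $1/m_j$.

In phase B, the probability of an offer list with a current endpoint and no old one is
$$
(1-z)^{2\ell}-(1-z-x)^{2\ell}\ge\tfrac14\min(1,2\ell x).
$$
The quantity $\zeta=x+z-z_j$ starts this phase at most $\delta$, is nonincreasing, and satisfies $\zeta\le x$. While it is positive, $\dot\zeta\le-\frac{m_j}4\min(1,2\ell\zeta)$. After time $4\delta/m_j$ it is at most $1/(2\ell)$, and at the end of the phase it is at most $e^{-\ell\delta/2}$. This proves (10) for $j+1$.

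**(ii) The susceptibility stays near $2m_j$ or below.** During stage $j$, define
$$
\Psi=\sum_a\mu(a)(a-2m_{j+1})_+,\qquad\chi=\sum_aa\,\mu(a)\le2m_{j+1}+\Psi .
$$
Merging two current components does not increase $\Psi$. Any other selected pair of states $a,b$ contributes at most $2ab$ to its drift. The expected contributions are bounded as follows.

- Edges selected for an old endpoint contribute at most $4\ell z\,m_j\chi\le2\delta m_j\chi$.
- The default choice in phase A requires that none of the other $\ell-1$ offers has two current endpoints. It contributes at most $2\chi^2(1-\delta^2)^{\ell-1}\le2\delta\chi^2$.
- In phase B, the partner of the first current endpoint has conditional mean size at most $\chi/(1-x)\le2\chi$. These choices contribute at most $4m_{j+1}\chi$.
- The default choice in phase B contributes at most $2\chi^2$.

As long as $\Psi\le m_j$, we have $\chi\le4m_j$. Then $\dot\Psi\le40\delta m_j^2$ in phase A and $\dot\Psi\le60m_j^2$ in phase B. Stage $j$ thus adds at most $340\delta m_j$ to $\Psi$, and passing to the next stage cannot increase $\Psi$. Starting from $\Psi=0$, we obtain throughout stage $j$
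$$
\Psi\le340\,\delta\sum_{i\le j}m_i\le\varepsilon^2m_j .
$$
By continuity, the condition $\Psi\le m_j$ never fails. Consequently,
$$
\chi\le(2+3\varepsilon)m_j\quad\text{during stage }j,\tag{11}
$$
uniformly in $K$. With $T=t_J$, this gives $W(T)<\infty$, so $c^*\ge T$. It also shows that the tails tend to zero, so (9) applies.

**(iii) Few components remain.** Put $u=1-T$, which is positive by (9). By (9), Jensen's inequality and (11),
$$
T-t_{j+1}\ge\frac1{(2+3\varepsilon)m_j}-u .\tag{12}
$$
Let $\kappa=2\ell(1-\delta)$, and during stage $j$ define
$$
\Phi(t)=\sum_{a<m_j}\frac{\mu_t(a)}a\,e^{-\kappa a(T-t)} .
$$
Offer lists with exactly one old endpoint remove old components of size $a$ at rate $2\ell\mu_t(a)(1-z)^{2\ell-1}\ge\kappa\mu_t(a)$. This offsets the growth of the exponential weights. No other merge increases $\Phi$, because the weights decrease in $a$. So $\Phi$ is nonincreasing within each stage.

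At the end of stage $j$, the current sizes are added to the sum. By (10), this increases $\Phi$ by at most
$$
\frac{\delta}{m_j}\exp\bigl(-\kappa m_j(T-t_{j+1})\bigr).
$$
If $m_j\le\varepsilon/u$, then (12) bounds the exponential by $e^{-(1-4\varepsilon)\ell}$. These stages contribute at most $(2\delta/\varepsilon)e^{-(1-4\varepsilon)\ell}$ in total. The stages with $m_j>\varepsilon/u$ contribute at most $2\delta u/\varepsilon^2\le u/2$.

Initially $\Phi=0$. After the last addition, $\Phi=\sum_{a<m_J}\mu_T(a)/a$. Using (9) once more,
$$
u\le\frac{2\delta}\varepsilon\,e^{-(1-4\varepsilon)\ell}+\frac u2+e^{-\ell}.
$$
Hence $1-c^*_\ell\le u\le4e^{-(1-4\varepsilon)\ell}$ for all large $\ell$. Since $\varepsilon$ was arbitrary, this and the lower bound $e^{-\ell-1}/\ell$ give $1-c^*_\ell=e^{-\ell+o(\ell)}$. ∎
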